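\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}

\newcommand*{\PL}{\mathrm{PL}}
\newcommand*{\fsize}{\mathit{size}}
\newcommand*{\CNF}{\mathit{CNF}}
\newcommand*{\DNF}{\mathit{DNF}}
\newcommand*{\SSAT}{\Sigma_2\mathit{SAT}}
\newcommand*{\eofex}{\mbox{}\nobreak\hfill\hspace{0.5em}$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Explainability via Counting Symbols: a Short Proof of
$\Sigma_2^p$-Completeness for Propositional Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Jaakkola, Janhunen, Kuusisto, Rankooh
and Vilander that special explainability for propositional logic is
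$\Sigma_2^p$-complete. The proof needs no normal form for minimal
explanations, as it looks only at which symbols an explanation contains. The
reduction starts from $\SSAT$, renames the negated existential variables and
adds one binary clause per existential variable. The same argument gives two
further known lower bounds for explaining the truth value $\top$:
$\Sigma_2^p$-hardness for $\DNF$-formulas and NP-hardness for negation-free
$\CNF$-formulas.
\end{abstract}

\section{Introduction}

This paper concerns the complexity of explaining a truth value by a short
formula. Suppose that a formula $\varphi$ of propositional logic (PL) is true
under an assignment $s$. An \emph{explanation} of this fact is a formula that
is also true under $s$ and entails $\varphi$. For example, if $s$ makes $p$
true, then $p$ explains the truth of $(p\land q)\lor(p\land\neg q)$. Falsity
is explained dually. The \emph{special explainability problem} of Jaakkola,
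Janhunen, Kuusisto, Rankooh and Vilander \cite{JJKRV22} asks whether there is
an explanation within a given size bound.

The main theorem of \cite{JJKRV22} (Theorem~10 there) says that this problem
is $\Sigma_2^p$-complete. Its proof has two parts. The longer one, Lemma~9,
shows that some minimal explanation is a conjunction of literals, or the
negation of one, rewritten by De Morgan's laws. This involves full disjunctive
and conjunctive normal forms, a minimality argument and a count of negations.
The second part is a reduction from $\SSAT$ with two gadgets. One forces an
explanation to choose a value for each existential variable. The other
neutralizes assignments that choose both values.

We prove the theorem without the lemma and without the second gadget. The
lemma can go because the reduction never needs to find a minimal explanation.
If a formula holds when all symbols are true, then it follows from the
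conjunction of its own symbols, and it only remains to count these symbols.
The second gadget can go once each negated existential variable is replaced by
a new symbol, since choosing both values is then harmless by monotonicity.

The remaining gadget enters the proof through a single property, and we
observe that a $\DNF$-formula over the same symbols has this property too.
Hardness for $\DNF$-formulas and the truth value $\top$ thus takes only a few
more lines. Moreover, when there are no universal variables, the reduction
proves NP-hardness for negation-free $\CNF$-formulas and the truth value
$\top$. In \cite[Theorem~13]{JJKRV22} this takes a separate reduction from the
dominating set problem.

As for related work, the closest proof is that of \cite{JJKRV22} itself. From
it we keep the pairs of symbols, the first gadget, the all-true assignment and
the size bound. Our observation about the symbols of an explanation is the
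elementary core of the lemma mentioned above. The journal version
\cite{JJKRV25} calls the problem \emph{local explainability} and already
states hardness for $\DNF$-formulas. We have not had access to its proofs, so
our comparisons refer to \cite{JJKRV22}.

Replacing the literals of one polarity by new symbols is a standard device.
Liberatore \cite[Theorem~3]{Liberatore05} uses it, together with a size bound,
for small equivalent subsets of a set of clauses. As we recall it, so does
Umans \cite{Umans01} for the \emph{shortest implicant core} problem, with a
further block of variables to reach $\DNF$. Li \cite[Lemma~S4]{Li26} reduces
$\SSAT$ to a related implicant problem, testing the pairs with the help of
mode and address variables. The hardness proofs for minimum sufficient reasons
in \cite{BarceloMPS20,BassanAZK25} add another reduction on top of the theorem
of Umans. These works select subsets of given clauses or literals, whereas an
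explanation here is an arbitrary formula. We use none of their results, and
our $\DNF$ reduction has no auxiliary variables besides the renamed literals.

\section{Preliminaries}

Throughout, $\Phi$ is a finite set of proposition symbols. The formulas of
$\PL(\Phi)$ are built from these symbols with $\neg$ and the binary
connectives $\land$ and $\lor$. We identify a $\Phi$-\textbf{assignment} with
the set $s\subseteq\Phi$ of symbols that it makes true, so $\Phi$ itself is
the all-true assignment. The truth value of $\varphi$ under $s$ is
$v(s,\varphi)\in\{\bot,\top\}$, and $s\models\varphi$ means
$v(s,\varphi)=\top$. We write $\chi\models\varphi$ if all assignments
satisfying $\chi$ satisfy $\varphi$. For nonempty $C\subseteq\Phi$, the
conjunction $\bigwedge C$ is satisfied by exactly the supersets of $C$.

As in \cite{JJKRV22}, the \textbf{size} $\fsize(\varphi)$ counts all
occurrences of symbols and connectives in $\varphi$, including negations. A
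formula with $\ell$ occurrences of symbols has $\ell-1$ binary connectives.
Hence $\fsize(\bigwedge C)=2|C|-1$, and a formula of size at most $2n-1$
contains at most $n$ symbols.

A formula is in \textbf{negation normal form} if $\neg$ is applied only to
symbols. If $p$ does not occur negated in such a formula, then adding $p$ to a
satisfying assignment keeps the formula true, since $\land$ and $\lor$ are
monotone.

The problem $\SSAT$ asks whether a given sentence
\begin{equation}\label{eq:qbf}
\exists p_1\dots\exists p_n\,\forall q_1\dots\forall q_m\;
\theta(p_1,\dots,p_n,q_1,\dots,q_m)
\end{equation}
with a propositional formula $\theta$ is true. It is $\Sigma_2^p$-complete
under polynomial-time many-one reductions, also when $\theta$ is required to
be in $\DNF$ \cite{Stockmeyer76,Wrathall76}. We may assume that $n\geq 1$ and,
by De Morgan's laws, that $\theta$ is in negation normal form. We allow $m=0$.

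\section{Explanations and explainability}

We first recall the problem from \cite[Definition~4]{JJKRV22}, specialized to
PL.

\begin{definition}
Let $s\subseteq\Phi$, $\varphi\in\PL(\Phi)$ and $b\in\{\bot,\top\}$. A formula
$\chi\in\PL(\Phi)$ is an \textbf{explanation} of $(s,\varphi,b)$ if

\smallskip
(1) $v(s,\chi)=b$, and

(2) every $t\subseteq\Phi$ with $v(t,\chi)=b$ has $v(t,\varphi)=b$.

\medskip
\noindent\textbf{Special explainability problem}\\
\emph{Input}: $(s,\varphi,b,k)$, where $s$, $\varphi$ and $b$ are as above,
over a given $\Phi$, and $k\in\mathbb{N}$\\
\emph{Question}: Does $(s,\varphi,b)$ have an explanation of size at most $k$?
\end{definition}

\noindent
For $b=\top$, the two conditions read $s\models\chi$ and $\chi\models\varphi$.

\subsection{Special explainability for PL}

\begin{theorem}\label{thm:main}
Special explainability for $\PL$ is $\Sigma_2^p$-complete under
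polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
If $(s,\varphi,b)$ has any explanation, then $v(s,\varphi)=b$, and so
$\varphi$ is itself an explanation. For the upper bound it therefore suffices
to guess $\chi$ of size at most $\min(k,\fsize(\varphi))$, check (1), and
check (2) by universally choosing $t$.

For the lower bound, take a sentence \eqref{eq:qbf}. Let $\Phi$ consist of its
variables and new symbols $\overline{p}_1,\dots,\overline{p}_n$. Obtain
$\theta^+$ from $\theta$ by replacing every $\neg p_i$ with $\overline{p}_i$,
and put
\[
\psi:=\theta^+\land\gamma,\qquad\text{where}\qquad
\gamma:=\bigwedge_{i=1}^n(p_i\lor\overline{p}_i).
\]
The reduction outputs $(\Phi,\psi,\top,2n-1)$, which takes polynomial time.

Call the sets $\{p_i,\overline{p}_i\}$ \emph{pairs}. A \emph{choice} is a set
consisting of exactly one symbol from each pair. We use one fact about each
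conjunct of $\psi$.
\begin{itemize}
\item[(a)] For nonempty $C\subseteq\Phi$, we have $\bigwedge C\models\gamma$
iff $C$ meets every pair.
\item[(b)] The sentence \eqref{eq:qbf} is true iff
$\bigwedge C\models\theta^+$ for some choice $C$.
\end{itemize}
Fact (a) holds because $\gamma$ is satisfied by exactly the sets that meet
every pair. For (b), let $C$ be a choice. No symbol of a pair occurs negated
in $\theta^+$, so $\bigwedge C\models\theta^+$ iff $C\cup B\models\theta^+$
for all $B\subseteq\{q_1,\dots,q_m\}$. Under these assignments
$\overline{p}_i$ has the value of $\neg p_i$, so $\theta^+$ has the value of
$\theta$. Thus $\bigwedge C\models\theta^+$ iff the values that $C$ gives to
$p_1,\dots,p_n$ witness \eqref{eq:qbf}. Every tuple of values comes from a
choice, so (b) follows.

Suppose that \eqref{eq:qbf} is true, and take a choice $C$ as in (b). The
formula $\bigwedge C$ has size $2n-1$, is true under $\Phi$, and entails
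$\psi$ by (a) and (b). It is thus an explanation of the required size.

Conversely, let $\chi$ be any explanation of $(\Phi,\psi,\top)$ of size at
most $2n-1$. Let $C$ be the set of symbols in $\chi$, so $1\leq|C|\leq n$.
Every superset of $C$ agrees with $\Phi$ on the symbols of $\chi$, and
$\Phi\models\chi$. Hence
\[
\textstyle\bigwedge C\ \models\ \chi\ \models\ \theta^+\land\gamma.
\]
By (a), $C$ meets all $n$ disjoint pairs, and as $|C|\leq n$, it is a choice.
By (b), the sentence \eqref{eq:qbf} is true.
\end{proof}

The next example shows the reduction at work, and also why $\gamma$ is needed.

\begin{example}
Let $n=2$ and
$\theta=(p_1\land q)\lor(\neg p_1\land\neg q)\lor(\neg p_2\land\neg q)$. Then
\[
\theta^+=(p_1\land q)\lor(\overline{p}_1\land\neg q)
\lor(\overline{p}_2\land\neg q).
\]
Making $p_1$ true and $p_2$ false witnesses
$\exists p_1\exists p_2\forall q\,\theta$, and the corresponding explanation
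is $p_1\land\overline{p}_2$. Now delete the last disjunct of $\theta$, so that
the sentence becomes false. The formula $p_1\land\overline{p}_1$ of size $3$
still entails $\theta^+$. However, it spends both of its symbols on the first
pair, so it does not entail $\gamma$.
\eofex
\end{example}

The lower bound persists if only inputs with $v(s,\varphi)=b$ are admitted.
Indeed, if $\Phi\not\models\psi$, then no explanation exists, and the
reduction can output the fixed negative instance $(\{p,q\},p\land q,\top,1)$
instead.

\subsection{On restricted input formulas}

We now restrict the formula to be explained, while explanations remain
arbitrary. The proof of Theorem~\ref{thm:main} uses nothing about $\gamma$
except (a), so any other formula with this property can take its place.

\begin{corollary}
Special explainability is $\Sigma_2^p$-complete for $\DNF$-formulas with
$b=\top$.
\end{corollary}

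\begin{proof}
Only the lower bound needs proof. In the reduction, replace $\gamma$ by
\[
\gamma':=(p_1\land\dots\land p_n)\ \lor\
\bigvee_{i=1}^n(\neg p_i\land\overline{p}_i).
\]
We check (a) for $\gamma'$. If $C$ meets every pair, then a superset of $C$
either contains every $p_i$, or omits some $p_i$ and contains
$\overline{p}_i$. In both cases it satisfies $\gamma'$. If $C$ misses the pair
$\{p_i,\overline{p}_i\}$, then $\Phi\setminus\{p_i,\overline{p}_i\}$ is a
superset of $C$ that falsifies every disjunct of $\gamma'$.

Now let $\theta$ be in $\DNF$ with $r$ disjuncts. Distributivity turns
$\theta^+\land\gamma'$, in polynomial time, into an equivalent $\DNF$-formula
with $r(n+1)$ disjuncts. Equivalent formulas have the same explanations.
\end{proof}

\begin{corollary}
Special explainability is $\mathrm{NP}$-hard for negation-free $\CNF$-formulas
with $b=\top$.
\end{corollary}

\begin{proof}
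Apply the reduction of Theorem~\ref{thm:main} with $m=0$ and $\theta$ in
$\CNF$. Deciding \eqref{eq:qbf} is then the NP-complete satisfiability problem
for $\CNF$-formulas, and $\theta^+\land\gamma$ is a $\CNF$-formula without
negations.
\end{proof}

\section{Conclusion}

We have derived the $\Sigma_2^p$-completeness of special explainability for PL
directly from $\SSAT$, and the same argument has given the lower bounds for
$\DNF$-formulas and negation-free $\CNF$-formulas with $b=\top$. The normal
form of \cite[Lemma~9]{JJKRV22} remains useful for computing minimal
explanations under arbitrary assignments, but none of these results depends on
it. In particular, the cost of a negation plays no role. If size counts only
occurrences of symbols, the three lower bounds follow in the same way with $n$
in place of $2n-1$.

\end{document}
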